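# Separated Continuous Conic Programming: Convergence and Divergence of the Discretized Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zhang and Yao showed, under strong feasibility and finiteness conditions, that discretizing a separated continuous conic program (SCCP) on $m$ equal segments gives its optimal value to within $O(1/m)$. They asked whether the optimal solutions converge as well, possibly under a nondegeneracy assumption. We answer this question under their conditions, for bounded control sets. In the linear case, the discrete optimal controls of least norm approach the set of optimal controls in $L^1$, and no nondegeneracy is needed. With second-order cones the answer is negative. We give an instance in which the SCCP and all its even discretizations have unique, strictly complementary primal and dual solutions, yet the error in the control is at least $1/3$ at all times and for all $m$. Further instances with unique primal solutions show that the failure can persist under arbitrary repeated bisection, that the states can converge as slowly as $1/\log m$, and that convergence of the controls is undecidable.

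**Keywords:** continuous optimization, conic programming, discretization, nondegeneracy, undecidability.

**MSC subject classification:** 90C25, 49M25, 03D35.

## 1 Introduction

This paper concerns the *separated continuous conic program* of Wang, Zhang and Yao [16]:

$$
\begin{array}{lll}
(SCCP) & \max & \int_0^T [(\gamma + (T-t)c)' u(t) + d' x(t)]\, dt \\
& \text{s.t.} & \alpha + ta - GU(t) - Fx(t) \in \mathcal{K}_1, \\
& & b - Hu(t) \in \mathcal{K}_2, \\
& & u(t) \in \mathcal{K}_3,\ x(t) \in \mathcal{K}_4,\ t \in [0, T].
\end{array} \tag{1}
$$

Here $U(t)=\int_0^t u(s)ds$, the control $u$ and the state $x$ are bounded and measurable, the $\mathcal K_i$ are closed convex cones, and a prime denotes transposition. When all four cones are orthants, (1) is a *separated continuous linear program* (SCLP).

The algorithm of [16] divides $[0,T]$ into $m$ equal segments and optimizes over piecewise constant controls and piecewise linear states. Its output $(u^m,x^m)$ is feasible for (1), and its value is within $O(1/m)$ of the optimum. Whether $(u^m,x^m)$ itself approaches the optimal solution is posed as an open problem in [16, §6]. The authors expected that it does, and suggested that a proof would need some form of nondegeneracy. The distinction matters in practice: a processing rate that oscillates from one segment to the next is a different policy from a steady one, even if the two have almost the same cost.

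We determine how far the convergence of values extends to solutions. All our results assume the hypotheses of [16] and a bounded control set, and all our counterexamples satisfy these assumptions.

- **For SCLP the expectation is correct, without nondegeneracy.** If ties are broken by least norm, the discrete controls approach the optimal set in $L^1$ (Theorem 3.1). Some rule for breaking ties is necessary.
- **For SCCP it is false, even with uniqueness and strict complementarity.** In an instance with ten three-dimensional second-order cones, one component of the optimal control is the constant 1. Its discrete counterpart alternates between values that tend to $1\pm\pi/6$ (Theorem 4.2).
- **The usual uneven partitions do not help.** In another instance the control error is at least 1 on every partition obeying a mild growth condition. This includes every partition obtained by repeated bisection (Theorem 5.2).
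- **The states have no algebraic rate.** If the optimal solution is unique, uniformly bounded discrete states converge in $L^1$ (Proposition 2.1). The error can, however, be of order $1/\log m$ (Theorem 5.3).
- **No verifiable condition characterizes convergence of the controls.** Convergence is undecidable, even for instances whose optimal solutions are all unique. It can also hold with no computable rate (Corollary 5.5).

After reviewing the literature and some preliminaries, we describe the discretization in §2 and treat the linear case in §3. In §4 we embed linear systems with time-dependent coefficients in an SCCP and derive the main counterexample. In §5 we show that the discretized program can be made to read its own step size, which gives the remaining results. Open questions are collected in §6.

### 1.1 Related Literature

SCLP originates with Anderson [2]. Pullan [12] based an algorithm on a sequence of discretizations, and Weiss [17] gave an exact simplex method under a nondegeneracy assumption. The approximation schemes of Fleischer and Sethuraman [7], Wang, Zhang and Yao [16], and Bampou and Kuhn [4] come with guarantees on the objective value.

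The closest result on solutions that we know is due to Shindin and Weiss [13, proof of Theorem 4.7]. For linear programs over measures satisfying a Slater condition, they extract from the discretizations a subsequence whose *cumulative* controls converge pointwise to an optimal solution. This is a weak form of convergence and does not exclude oscillation. Theorem 3.1 concerns the controls themselves. Its last step replaces a path by a chord, a device also used in [13, §5].

In optimal control, convergence of discrete controls is known under coercivity (Dontchev, Hager and Veliov [5]) and, for certain singular problems, under second-order conditions (Felgenhauer [6]). It is also known that Runge–Kutta and collocation schemes can fail to converge; see Hager [8] and Neuenhofen and Kerrigan [11]. Those schemes approximate the dynamics or the cost. The scheme of [16] is instead an exact restriction of a convex problem with constant matrices. Our first counterexample uses the classical undamped alternating mode of the trapezoidal rule, and the new point is that this exact restriction can be forced to follow it.

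In §5.4 we use the disjunctive formulation of Balas [3], the counter machines of Minsky [10], and the idea, going back to Specker [14], of obtaining ineffective convergence from a recursively enumerable set.

### 1.2 Preliminaries

1. A symmetric $2\times2$ matrix $X$ is positive semidefinite if and only if $(X_{11}+X_{22},\,X_{11}-X_{22},\,2X_{12})$ lies in the three-dimensional second-order cone. We write such constraints in matrix form.

2. Suppose positive semidefinite matrices sum to a multiple of $\begin{pmatrix}1&\theta\\ \theta&\theta^2\end{pmatrix}$. Then each is a multiple of this matrix, since each must annihilate $(\theta,-1)'$.

3. A complementary primal-dual pair is *strictly complementary* if, for each scalar inequality, either the slack or the multiplier is positive, and for each $2\times 2$ block their ranks add up to 2. Under strict complementarity, the usual primal and dual nondegeneracy conditions amount to uniqueness of both solutions; cf. [1].

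4. *Hoffman's bound* [9]. For each matrix $A$ there is a constant $\kappa$ such that, whenever $\{z: Az\le y\}$ is nonempty, its distance from any point $z_0$ is at most $\kappa\|(Az_0-y)_+\|_\infty$.

## 2 Discretization and Weak Convergence

The dual of (1) introduced in [16] is

$$
\begin{array}{lll}
(SCCP^*) & \min & \int_0^T [(\alpha + (T-t)a)'p(t) + b'q(t)]\,dt \\
& \text{s.t.} & \int_0^t G'p(s)ds + H'q(t) - (\gamma + tc) \in \mathcal{K}_3^*, \\
& & F'p(t) - d \in \mathcal{K}_4^*,\quad p(t) \in \mathcal{K}_1^*, \quad q(t) \in \mathcal{K}_2^*.
\end{array}
$$

The multipliers of the primal constraints at time $t$ are $p(T-t)$ and $q(T-t)$. The two dual slacks at time $T-t$ are the reduced costs of $u(t)$ and $x(t)$. The difference between the two objectives is the integral of the four resulting nonnegative inner products.

**Notation and Conventions:**

- Functions that agree almost everywhere are identified. A capital letter denotes the integral from 0 of the corresponding control.
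- A partition $\Pi$ has nodes $0=t_0<\dots<t_m=T$. Its $i$th segment has length $h_i$ and midpoint $\tau_i$. The even partition with $m$ segments is $\Pi_m$.
- $(CP_1(\Pi))$ is problem (1) with $u$ constant on each segment, $x$ continuous and affine on each segment, and $x(0)$ fixed at a feasible value $x_0$. Up to a scaling of variables, this is the discretization of [16].
- $(u^m,x^m)$ denotes an optimal solution of $(CP_1(\Pi_m))$.

**Assumptions:**

**(A1)** There are $x_0\in\mathcal K_4$ and $q_0\in\mathcal K_2^*$ with $\alpha-Fx_0\in\mathcal K_1$ and $H'q_0-\gamma\in\mathcal K_3^*$. Moreover, the two programs

$$
\begin{aligned}
(CP_1)\quad&\max\{c'u+d'x:\ \alpha+Ta-Gu-Fx\in\mathcal K_1,\ Tb-Hu\in\mathcal K_2,\ u\in\mathcal K_3,\ x\in\mathcal K_4\},\\
(CP_2)\quad&\min\{a'p+b'q:\ G'p+H'q-\gamma-Tc\in\mathcal K_3^*,\ F'p-Td\in\mathcal K_4^*,\ p\in\mathcal K_1^*,\ q\in\mathcal K_2^*\}
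\end{aligned}
$$

have finite values and are strongly feasible, that is, feasible with every cone replaced by its interior. For an SCLP, feasibility may replace strong feasibility.

**(A2)** The control set $\mathcal C=\{u\in\mathcal K_3: b-Hu\in\mathcal K_2\}$ is bounded.

Under (A1), the program $(CP_1(\Pi_m))$ is solvable, and its value differs from the common value of $(SCCP)$ and $(SCCP^*)$ by $O(1/m)$ [16, Proposition 3.3, Theorem 3.5, Corollary 3.6]. We first record what follows from this by standard compactness arguments.

**Proposition 2.1** *Assume (A1) and (A2), and suppose the $x^m$ are uniformly bounded. Then every subsequence of $(u^m,x^m)$ has a further subsequence that converges weakly in $L^2$ to an optimal solution of (1), with $U^m$ converging uniformly. If the optimal solution $(u^*,x^*)$ is unique, then $U^m\to U^*$ uniformly and $x^m\to x^*$ in $L^1$.*

**Proof.** The feasible solutions obeying a common bound form a closed, bounded, convex subset of $L^2$, which is weakly compact. The objective is weakly continuous, and the $U^m$ have a common Lipschitz constant. This proves everything except the last assertion.

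Let $R$ bound all $x^m$ and $x^*$. Let $\mathcal X(t)$ be the compact set of states of norm at most $R$ that are feasible at time $t$, given $U^*(t)$. By uniqueness and measurable selection, $x^*(t)$ is the only maximizer of $d'x$ on $\mathcal X(t)$ for almost every $t$.

Every limit point of $x^m(t)$ lies in $\mathcal X(t)$, so $(d'x^m-d'x^*)_+\to0$ almost everywhere. Since $\int d'(x^m-x^*)\to0$, it follows that $d'x^m\to d'x^*$ in $L^1$. Every subsequence therefore has a further subsequence along which this convergence holds almost everywhere. Along it, $x^*(t)$ is the only limit point of $x^m(t)$ for almost every $t$. Bounded convergence completes the proof. □

## 3 The Linear Case

Consider an SCLP satisfying (A1) and (A2). Define

$$
f(t,U)=-c'U-\max\{d'x:\ x\ge0,\ Fx\le\alpha+ta-GU\},
$$

with $f=+\infty$ where the inner program is infeasible. The inner program is never unbounded, because $(CP_2)$ is feasible. Hence $f$ is a proper polyhedral convex function. With $h=T/m$, eliminating the states turns $(CP_1(\Pi_m))$, up to a constant, into the minimization of

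$$
h\sum_{i=1}^{m-1}f(t_i,U(t_i))+\tfrac h2 f(T,U(T))-\gamma'U(T) \tag{2}
$$

over piecewise constant controls with values in $\mathcal C$.

The *least-norm solution* is obtained by taking the optimal control that minimizes $\int|u|^2$, and then the optimal state of least norm at each of $t_1,\dots,t_m$. These states are uniformly bounded, by Hoffman's bound and because $f$ is bounded on bounded parts of its domain.

**Theorem 3.1** *For an SCLP satisfying (A1) and (A2), let $(u^m,x^m)$ be the least-norm solutions. Then the $L^1$ distance from $u^m$ to the set of optimal controls tends to zero. If the SCLP has a unique optimal solution, then $(u^m,x^m)$ converges to it in $L^1$.*

**Proof.** By Proposition 2.1, it suffices to consider a subsequence along which $U^m\to U$ uniformly, with $u=\dot U$ optimal, and to show that $u^m\to u$ almost everywhere along it. We prove the following stronger claim: *almost every $\bar t$ has a neighborhood on which $u^m$ is constant for all large $m$ in the subsequence.* The constants then converge to $u$ there, because $U^m\to U$.

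*Step 1: a local model.* Write $f$ as a maximum of finitely many affine functions on a polyhedron. Evaluate along $(t,U(t))$ the affine constraint functions of this polyhedron and the pairwise differences of the affine pieces. This gives finitely many Lipschitz functions of $t$. A zero at which such a function has a nonzero derivative is isolated, so there are only countably many such zeros. Let $\bar t\in(0,T)$ be any other point at which $U$ is differentiable. Put $v=\dot U(\bar t)\in\mathcal C$ and $Y(t)=U(\bar t)+(t-\bar t)v$.

The constraints active at $(\bar t,U(\bar t))$ remain active along the line $(t,Y(t))$, and the pieces that are maximal at that point agree along the line. Hence, for some $r\in(0,1]$,

$$
f(t,Y(t)+z)=f_0(t)+\varphi(z)\qquad\text{for } |t-\bar t|\le r,\ |z|\le r, \tag{3}
$$

where $f_0$ is affine and $\varphi$ is a polyhedral convex function that does not depend on $t$. Let $D$ be the polyhedral cone generated by $\mathcal C-v$. Decrease $r$ so that $v+w\in\mathcal C$ whenever $w\in D$ and $|w|\le r$.

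Suppose $y,z\in\operatorname{dom}\varphi$, $y-z\in D$ and $\varphi(z)\ge\varphi(y)$. Then there is a point $\tilde z$ with

$$
\tilde z-z\in D,\qquad y-\tilde z\in D,\qquad \varphi(\tilde z)\le\varphi(y),\qquad |\tilde z-z|\le\kappa(\varphi(z)-\varphi(y)), \tag{4}
$$

where $\kappa$ depends only on $\varphi$ and $D$. Indeed, the first three conditions form a linear system in $\tilde z$ with a fixed matrix. The point $y$ solves it, and $z$ violates it by at most $\varphi(z)-\varphi(y)$, so Hoffman's bound applies. Take $\kappa\ge1$ large enough to serve also for $-D$, and to be a Lipschitz constant of $\varphi$ on its domain.

Let $\eta=r/(12\kappa^2)$. Choose $\delta\in(0,r/3]$ so that $I=[\bar t-3\delta,\bar t+3\delta]\subset(0,T)$ and $|U-Y|\le\eta\delta/2$ on $I$. For large $m$ we have $h<\delta/6$, and the points $z_i=U^m(t_i)-Y(t_i)$ satisfy $|z_i|\le\eta\delta$ for $t_i\in I$. Note that $z_k-z_i\in D$ for $k\ge i$.

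Let $l$ minimize $\varphi(z_i)$ over the nodes in $I$, and put $\Delta_i=\varphi(z_i)-\varphi(z_l)$. Then

$$
0\le\kappa\Delta_i\le2\kappa^2\eta\delta=r\delta/6. \tag{5}
$$

*Step 2: $\Delta_i=0$ at some node in $[\bar t-3\delta,\bar t-\delta]$.* Suppose not. Then $t_l>\bar t-\delta$. Let $j_0,\dots,j_1$ index the nodes in $[\bar t-3\delta,\bar t-2\delta]$. For such an index $j$ put

$$
E_j=\sum_{j<i<l}\Delta_i,\qquad B=\frac{\kappa}{rh},\qquad N_j=\lceil B\Delta_j\rceil .
$$

Apply (4) with $z=z_j$ and $y=z_l$. Construct a competing path that goes from $z_j$ to $\tilde z$ in $N_j$ equal steps, and then to $z_l$ in the remaining $l-j-N_j$ equal steps.

The first part has speed at most $r$. By (5) it takes time at most $\delta/6+h\le\delta/2$. The second part therefore has at least $\delta/2$ units of time to cover a distance of at most $2\eta\delta+r\delta/6\le r\delta/3$, so its speed is also at most $r$. Both velocities lie in $D$, and the path stays in $\operatorname{dom}\varphi$ and in the ball of radius $r$. The path is thus feasible, and (3) applies to it.

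Along this path, $\varphi-\varphi(z_l)$ is at most $\Delta_j$ at the first $N_j-1$ intermediate nodes, and at most 0 at the others. Optimality in (2) gives

$$
E_j\le(N_j-1)\Delta_j\le B\Delta_j^2. \tag{6}
$$

If $j_0<j<j_1$, then $E_j\ge\Delta_{j+1}>0$. By (6), $N_j\ge2$, and so $B\Delta_j>1$. It follows that $E_{j-1}=E_j+\Delta_j\le2B\Delta_j^2$, and

$$
\sqrt{E_{j-1}}-\sqrt{E_j}\ \ge\ \frac{\Delta_j}{2\sqrt{E_{j-1}}}\ \ge\ \frac1{3\sqrt B}.
$$

Summing over these $j$, and using (6) and (5), we obtain

$$
\frac\delta h-3\ \le\ j_1-j_0-1\ \le\ 3\sqrt{BE_{j_0}}\ \le\ 3B\Delta_{j_0}\ \le\ \frac{\delta}{2h}.
$$

This contradicts $h<\delta/6$.

*Step 3: straightening.* The same argument, with time reversed and $-D$ in place of $D$, gives a node in $[\bar t+\delta,\bar t+3\delta]$ at which $\Delta_i=0$. Between the two nodes so found, replace $u^m$ by its average. The new control lies in $\mathcal C$. By convexity, $\varphi\le\varphi(z_l)$ on the resulting chord, so the new control is also optimal in (2). Its norm is strictly smaller unless $u^m$ was already constant between the two nodes. Hence $u^m$ is constant on $(\bar t-\delta,\bar t+\delta)$, as claimed. □

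**Remark 3.2** Ties cannot be broken arbitrarily. Consider maximizing $\int_0^1(\frac13-t)u_1\,dt$ subject to
$$u_1\ge0,\qquad |u_2|\le1-u_1,\qquad |U_2|\le\tfrac13-U_1,$$
which is an SCLP in $u_1$ and $u_2+1$. Its only optimal solution is $u_1=1_{[0,1/3]}$, $u_2=0$. For $m=3k+1$, the discrete optimum has $u_1=1$ on exactly the first $k$ segments, and $u_1=0$ afterwards. This leaves a slack of $h/3$, so $u_2$ may alternate between $1/3$ and $-1/3$ on the remaining segments at no cost.

## 4 Second-Order Cones

By Theorem 3.1, oscillation in the linear case can only come from ties. We now show that second-order cones can force it. From here on $T=1$. We call an SCCP a *standard instance* if its data are rational, its cones are products of half-lines and three-dimensional second-order cones, and it satisfies (A1) and (A2).

### 4.1 Embedding Time-Dependent Systems

A *system* consists of controls $u$, states $x$, a positive rational bound on the absolute value of each, and finitely many conditions of the forms

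$$
\text{(S)}\ \ \beta(t,U,x)=t\,\omega(t,U,x),\qquad
\text{(C)}\ \ \beta(u)=t\,\omega(u),\qquad
\text{(M)}\ \ M(u)\succeq0 .
$$

Here $\beta$, $\omega$ and the symmetric $2\times2$ matrix $M$ are affine with rational coefficients. A system has two kinds of solutions, both of which must respect the bounds.

- A *continuous solution* is a measurable pair $(u,x)$ that satisfies the conditions for almost every $t$.
- A *$\Pi$-solution* has $u$ constant on each segment of $\Pi$ and $x$ given at $t_1,\dots,t_m$. It satisfies (S) at $t=t_1,\dots,t_m$, and (C) and (M) at $t=\tau_1,\dots,\tau_m$.

**Lemma 4.1** *From any system one can compute a standard instance with the following properties.*

(i) *If the system has continuous solutions, they are exactly the optimal solutions of $(SCCP)$, up to constant shifts and uniquely determined auxiliary variables. The same holds for $\Pi$-solutions and $(CP_1(\Pi))$, for every $\Pi$.*

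(ii) *Suppose there are no conditions (M), and a solution of either kind lies strictly within the bounds. Then the corresponding dual problem, namely $(SCCP^*)$ or the conic dual of $(CP_1(\Pi))$, has a unique optimal solution, and the pair is strictly complementary.*

**Proof.** Choose an integer $\rho$ that exceeds every $|\omega|$ for all values allowed by the bounds. Add a control $\sigma$, a control $e_0\ge0$ and a state $e\ge0$. For each condition (S) add two states $r_\pm$, and for each condition (C) add two controls $r_\pm$. Put

$$
X_\pm=\begin{pmatrix}\rho\pm\omega&\rho\theta\pm\beta\\ \rho\theta\pm\beta&r_\pm\end{pmatrix},
\qquad\text{where }\theta=t\text{ for (S) and }\theta=\sigma\text{ for (C)}.
$$

Replace the conditions (S), (C) and (M) by the constraints

$$
X_\pm+eI\succeq0,\qquad X_\pm\succeq0,\qquad M+e_0I\succeq0,
$$

respectively. Keep the original bounds, and bound $|\sigma|$, $|r_\pm|$ and $e_0$ by a sufficiently large integer. The state $e$ has no upper bound. Let $n_S$ and $n_C$ be the numbers of conditions (S) and (C). The objective is to minimize the integral of

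$$
\sum_{\rm (S)}(r_++r_-)+\sum_{\rm (C)}(r_++r_--4\rho t\sigma)+e_0+(4n_S+1)e. \tag{7}
$$

Shift each variable by its lower bound and change the sign of the objective. The problem then has the form (1), with $\mathcal K_3$ and $\mathcal K_4$ orthants, and (A2) holds.

*Verification of (A1).* Before shifting, set the original variables, $\sigma$ and the states $r_\pm$ to zero. Take the controls $r_\pm$ and $e_0$, and the state $e$, large. This gives a strongly feasible point of $(CP_1)$, and also a feasible $x_0$. The value of $(CP_1)$ is finite, since the only unbounded variable is $e$, which is penalized.

For $(CP_2)$, take the identity as the multiplier of every matrix block. The reduced cost of $e$ is then 1. Every other variable has its own upper bound, and large multipliers on these bounds make all other reduced costs positive. This proves strong feasibility, and $q_0$ is obtained in the same way.

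To bound the value of $(CP_2)$, work in the shifted variables and take any $\bar u\in\mathcal C$. Let $\bar x$ vanish except for a large component $e$. Then $a-G\bar u-F\bar x\in\mathcal K_1$. Hence every feasible $(p,q)$ satisfies
$$a'p+b'q\ \ge\ (G\bar u+F\bar x)'p+(H\bar u)'q\ \ge\ (\gamma+c)'\bar u+d'\bar x .$$

*Proof of (i).* Let $\xi=(t,-1)'$. Since $\xi'(X_++X_-)\xi=2\rho t^2-4\rho t\theta+r_++r_-$, the expression (7) equals $2\rho(n_S-n_C)t^2$ plus

$$
\Big[\sum_{{\rm (S)},\pm}\xi'(X_\pm+eI)\xi+\big(4n_S+1-2n_S(1+t^2)\big)e\Big]
+\Big[\sum_{{\rm (C)},\pm}\xi'X_\pm\xi+e_0\Big]. \tag{8}
$$

Every term of (8) is nonnegative, and the coefficient of the separate term in $e$ is at least 1. All terms vanish exactly when $e=e_0=0$ and every $X_\pm\xi=0$. The latter equations say that

$$
\theta=t,\qquad\beta=t\omega,\qquad r_\pm=t^2(\rho\pm\omega). \tag{9}
$$

(If $n_C=0$, we omit $\sigma$.) Conversely, any solution of the system extends by (9) to a feasible point at which (8) vanishes. Each $X_\pm$ is then positive semidefinite of rank one. This proves (i) in continuous time.

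In $(CP_1(\Pi))$, the state terms of (7) are integrated exactly by the trapezoidal rule, and the control terms by the midpoint rule. Up to a constant, the objective is therefore a positive combination of the first bracket of (8) at $t_1,\dots,t_m$ and the second bracket at $\tau_1,\dots,\tau_m$. The same argument applies.

*Proof of (ii).* Identity (8) exhibits a dual solution. Every matrix block has multiplier $\xi\xi'$, the variables $e$ and $e_0$ have positive reduced costs, and all other multipliers and reduced costs vanish. In the discrete case these quantities carry the positive quadrature weights. This dual solution is strictly complementary to the given primal solution, and so it is optimal.

Any optimal dual solution must be complementary to the same primal solution. It therefore vanishes on the inactive bounds and has the form $\lambda\xi\xi'$ on each block. The variable $r_\pm$ of a block occurs in no other block, has cost 1, and has reduced cost 0. This determines $\lambda$. □

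### 4.2 A Nondegenerate Counterexample

**Theorem 4.2** *There is a standard instance with ten three-dimensional second-order cones that has the following properties.*

(i) *$(SCCP)$ and $(SCCP^*)$ have unique optimal solutions. These are polynomial in $t$ and strictly complementary.*

(ii) *For every $m$, $(CP_1(\Pi_m))$ and its conic dual have unique, strictly complementary optimal solutions.*

(iii) *The first control satisfies $|u^m_1(t)-u_1^*(t)|\ge1/3$ for all $m$ and $t$. Moreover, $|u_1^m(t)-u_1^*(t)|\to\pi/6$ for every $t>0$.*

**Proof.** Apply Lemma 4.1 to the following system, in which all variables are bounded by 4:

$$
\begin{aligned}
&\text{(S)}\quad U_2=t\,U_1,\qquad x=t\cdot t,\qquad 3U_3=t\,x;\\
&\text{(C)}\quad u_4=t\,u_1,\qquad u_3=t\,(u_2-u_4).
\end{aligned}
$$

In continuous time, $u_3=t^2$ and $u_2-u_4=U_1$. The last condition gives $U_1=t$. Hence the only solution is $u=(1,2t,t^2,t)$, $x=t^2$.

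On the $i$th segment of $\Pi_m$, with $h=1/m$, the first four conditions give

$$
u_3=\frac{t_i^3-t_{i-1}^3}{3h}=\tau_i^2+\frac{h^2}{12},\qquad
u_2-u_4=\frac{U_1(t_{i-1})+U_1(t_i)}2 .
$$

Write $U_1(t_i)=t_i+h\zeta_i$. The last condition becomes

$$
\zeta_{i-1}+\zeta_i=\frac{h}{6\tau_i}=\frac1{3(2i-1)},\qquad\zeta_0=0 .
$$

Its only solution is $\zeta_i=(-1)^{i-1}L_i/3$, where $L_0=0$ and
$$L_i=1-\frac13+\dots+\frac{(-1)^{i-1}}{2i-1}.$$
Thus, on the $i$th segment,

$$
u_1^m=1+(-1)^{i-1}\,\frac{L_{i-1}+L_i}{3}.
$$

We have $1\le L_{i-1}+L_i\le2$ and $L_i\to\pi/4$, which gives (iii). Finally, $|u_1|,|u_4|\le5/3$, $|u_2|\le10/3$ and $|u_3|,|x|\le1$. All solutions therefore lie strictly within the bounds, and (i) and (ii) follow from Lemma 4.1 and its proof. □

Since $u^m\to u^*$ weakly, no subsequence of these controls converges in measure to any limit.

## 5 Further Limits to Convergence

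### 5.1 Reading the Step Size

The preceding example uses a term $h^2/12$ that is absent in continuous time. We now produce such terms systematically.

For a $\Pi$-solution, let $h$, $\tau$, $t^-$ and $t^+$ denote the length, the midpoint and the two endpoints of the current segment. For a control $w$, let $W^\pm=W(t^\pm)$ and $\bar W=(W^-+W^+)/2$. For a continuous solution, set
$$h=0,\qquad \tau=t^\pm=t,\qquad W^\pm=\bar W=W(t).$$
In both cases $t^\pm=\tau\pm h/2$ and $W^\pm=\bar W\pm hw/2$.

Call a quantity *available* if we can add finitely many bounded controls and conditions so that every solution, of either kind, extends in exactly one way, and one of the controls equals the quantity. Call $\theta$ a *factor* if $\theta w$ is available for every available $w$, in the system and in any enlargement of it.

Rational affine combinations of available quantities are available, by (C) with $\omega=0$. Hence rational linear combinations and products of factors are factors. By (M), we may impose linear equations, linear inequalities and $2\times2$ matrix inequalities on available quantities.

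**Lemma 5.1**

(i) *$\tau$ and $h^2$ are factors. If $w$ is available, so is $\bar W$.*

(ii) *If $\theta\ge0$ is a factor, so is $\sqrt\theta$. In particular, $h$ and $t^\pm$ are factors, and $W^\pm$ are available whenever $w$ is.*

(iii) *If $\theta$ and $\theta^2$ are available, then $\theta$ is a factor.*

**Proof.** (i) Condition (C) shows that $\tau$ is a factor. Given $w$, add controls $w_1,w_2$ and the conditions $W_1=tW$ and $W_2=tW_1$, which are of type (S). For both kinds of solution, these are equivalent to

$$
w_1=\tau w+\bar W,\qquad w_2=\tau w_1+\tau\bar W+\tfrac14h^2w .
$$

The first identity makes $\bar W$ available, and the second then makes $h^2w$ available.

(ii) Writing $w=(w+R)-R$ for a large constant $R$, we may assume $w\ge0$. Add a control $v$, make $\theta w$ and $\theta v$ available, and impose

$$
\begin{pmatrix}w&v\\ v&\theta w\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}v&\theta w\\ \theta w&\theta v\end{pmatrix}\succeq0 .
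$$

These conditions say that $v\ge0$, $v^2\le\theta w^2$ and $\theta v^2\ge\theta^2w^2$. Their only solution is $v=\sqrt\theta\,w$, also when $\theta=0$.

(iii) Choose an integer $\rho>|w|$, add controls $v$ and $\tilde v$, and impose

$$
\begin{pmatrix}\rho\pm w&\rho\theta\pm v\\ \rho\theta\pm v&\rho\theta^2\pm\tilde v\end{pmatrix}\succeq0 .
$$

By point 2 of §1.2, the only solution is $v=\theta w$, $\tilde v=\theta^2w$.

In each case the forced values are bounded independently of the partition, so the bounds on the new controls can be chosen to be inactive. □

### 5.2 Uneven Partitions

Consider the partitions of $[0,1]$ that satisfy

$$
h_i^2\le t_{i-1}\qquad\text{for } i=2,\dots,m. \tag{10}
$$

This holds whenever $t_i\le2t_{i-1}$ for $i\ge2$. It therefore covers the even partitions and every partition obtained by repeated bisection, however the segments to be bisected are chosen. It also covers any family with bounded ratios $t_i/t_{i-1}$, such as $t_i=(i/m)^k$, once the longest segment is short enough.

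**Theorem 5.2** *There is a standard instance with a unique optimal solution $(u^*,x^*)$ and the following property. For every partition $\Pi$ satisfying (10), the program $(CP_1(\Pi))$ has a unique optimal solution, and its control is at Euclidean distance at least 1 from $u^*(t)$ for all $t$.*

**Proof.** Let $\Theta$ be the integral of the available quantity $h$, and let $\tilde\Theta$ be the integral of $2h\bar\Theta$. For a $\Pi$-solution,
$$\Theta(t_i)=\sum_{j\le i}h_j^2,\qquad \tilde\Theta(t_i)=\Theta(t_i)^2 .$$
For a continuous solution both vanish. Hence $\theta=\Theta^-$ and $\theta^2=\tilde\Theta^-$ are available, and $\sqrt\theta$ is a factor by Lemma 5.1. Add controls $z=(z_1,z_2)$, each bounded by 2, and impose

$$
\sqrt\theta\,z_1=-Z_2^-,\qquad \sqrt\theta\,z_2=Z_1^-,\qquad h^2|z_1-1|\le2t^-,\qquad h^2|z_2|\le t^- .
$$

In continuous time the equations force $Z=0$. Thus $z=0$, which satisfies all the conditions.

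On the first segment of a partition, the equations are vacuous and the inequalities force $z=(1,0)$. So $|Z(t_1)|^2=\Theta(t_1)$. Suppose $|Z^-|^2=\theta>0$ on a later segment. The equations then determine $z$ as a unit vector perpendicular to $Z^-$, and
$$|Z^+|^2=\theta+h^2=\Theta^+ .$$
The inequalities hold by (10). By induction there is exactly one $\Pi$-solution, and it has $|z|=1$ throughout. Now apply Lemma 4.1. □

On an even partition, the points $Z(t_i)$ trace the spiral of Theodorus. The spiral shrinks to the origin as $m$ grows, but it is always traversed at unit speed.

### 5.3 Slowly Converging States

**Theorem 5.3** *There is a standard instance for which $(SCCP)$ and every $(CP_1(\Pi_m))$ with $m\ge2$ have unique optimal solutions, and one state satisfies*

$$
x_1^m(t)-x_1^*(t)=\frac{t}{\frac12+\frac13+\dots+\frac1m}\qquad\text{for } \frac1m\le t\le1 .
$$

**Proof.** Take controls $y,w$ and a state $x_1$, all bounded by 3. Impose $x_1=Y$, which is of type (S), together with

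$$
Y^+=t^+y,\qquad W^+-t^+w=t^-y,\qquad |W^+|\le2(1-t^+),\qquad h|w-1|\le3t^- . \tag{11}
$$

In continuous time, the first condition in (11) makes $y$ constant. The second says that $W/t$ has derivative $-y/t$. Since $W/t$ is bounded, $y=0$ and $W/t$ is constant. The third condition then gives $W=0$. So zero is the only solution.

On $\Pi_m$, the first condition again makes $y$ constant. Put $g_i=W(t_i)/t_i$. The second condition is vacuous for $i=1$, and for $i\ge2$ it reads $g_{i-1}-g_i=y/i$. The third condition forces $g_m=0$, and the fourth forces $g_1=1$. Hence

$$
y=\Big(\sum_{j=2}^m\frac1j\Big)^{-1}\le2,\qquad g_i=y\sum_{j=i+1}^m\frac1j\in[0,1].
$$

These values satisfy the inequalities on all segments. Indeed,
$$0\le W(t_i)\le t_i\,y\,\frac{m-i}{i}=y(1-t_i),$$
and $w=g_i-y\,t_{i-1}/t_i\in[-2,1]$ on the $i$th segment. Now apply Lemma 4.1. □

In this instance, uniformly bounded feasible solutions with objective error $O(1/m)$ lie at $L^1$ distance at least a constant times $1/\log m$ from the optimum. The Hölder error bounds known for finite-dimensional linear matrix inequalities [15] therefore do not extend to SCCP.

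### 5.4 Undecidability

A *counter machine* has finitely many modes and a finite, nonempty set of nonnegative integer counters. It starts in a mode $k_0$ with all counters at zero. For each mode and each pattern of vanishing counters there is exactly one *rule* $\ell$. The rule specifies the next mode and adds $\Delta_{\ell j}\in\{-1,0,1,2\}$ to counter $j$, never decreasing a vanishing counter. Halting is represented by an idle loop. Such machines can compute every recursive function, and no algorithm halts on exactly those machines that never halt [10].

Let some modes other than $k_0$ be *marked*. Put $\mu_i=1$ if the mode after $i$ steps is marked, and $\mu_i=0$ otherwise. The frequency with which the mark changes is

$$
\nu_m=\frac1m\sum_{i=1}^m|\mu_i-\mu_{i-1}| .
$$

**Theorem 5.4** *From any marked counter machine one can compute a standard instance for which $(SCCP)$ and every $(CP_1(\Pi_m))$ have unique optimal solutions, and*

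$$
\nu_m\ \le\ \|u^m-u^*\|_{L^1}\ \le\ K(\nu_m+1/m), \tag{12}
$$

*where $K$ does not depend on $m$.*

**Proof.** Take controls with integrals $P_k$ for each mode $k$, $N_j$ and $S_j$ for each counter $j$, and $Z$. Take further controls $\lambda_\ell$, $n_{\ell j}$ and $s_{\ell j}$ for each rule and counter. Bound all of them by 9. Put $Q_{k_0}^\pm=P_{k_0}^\pm+h^3$, and $Q_k^\pm=P_k^\pm$ for $k\ne k_0$.

Require $n_{\ell j}=0$ if rule $\ell$ expects counter $j$ to vanish, and $n_{\ell j}\ge\lambda_\ell$ otherwise. Using Lemma 5.1, impose also

$$
\begin{pmatrix}\lambda_\ell&n_{\ell j}\\ n_{\ell j}&s_{\ell j}\end{pmatrix}\succeq0,\qquad \sum_\ell\lambda_\ell=h^3,\qquad S_j^-\le4h, \tag{13}
$$

$$
Q_k^-=\sum_{\ell\text{ from }k}\lambda_\ell,\qquad N_j^-=\sum_\ell n_{\ell j},\qquad S_j^-=\sum_\ell s_{\ell j}, \tag{14}
$$

$$
Q_k^+=\sum_{\ell\text{ to }k}\lambda_\ell,\quad N_j^+=\sum_\ell(n_{\ell j}+\Delta_{\ell j}\lambda_\ell),\quad S_j^+=\sum_\ell(s_{\ell j}+2\Delta_{\ell j}n_{\ell j}+\Delta_{\ell j}^2\lambda_\ell), \tag{15}
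$$

$$
h^2Z^+=\sum_{k\text{ marked}}Q_k^+,\qquad0\le Z^+\le h . \tag{16}
$$

In continuous time $h=0$. Then (13) and (14) force all $\lambda_\ell$, $n_{\ell j}$, $s_{\ell j}$, $P_k$, $N_j$ and $S_j$ to vanish, and (16) forces $Z=0$. So zero is the only solution.

On $\Pi_m$ we claim that the node $t_i$ encodes the machine after $i$ steps. This means that $Q_k=h^3$ for the current mode, $Q_k=0$ for the other modes, and
$$N_j=h^3y_j,\qquad S_j=h^3y_j^2,$$
where $y_j$ is the content of counter $j$. The claim holds at $t_0$.

Suppose it holds at the left end of a segment. For each $j$, the matrices in (13) sum to $h^3\begin{pmatrix}1&y_j\\ y_j&y_j^2\end{pmatrix}$. By point 2 of §1.2, $n_{\ell j}=\lambda_\ell y_j$ and $s_{\ell j}=\lambda_\ell y_j^2$. If $\lambda_\ell>0$, then rule $\ell$ starts from the current mode, by (14). It also matches the current pattern of vanishing counters, by the conditions on $n_{\ell j}$. Only one rule does both, so that rule has $\lambda_\ell=h^3$. Now (15) encodes the next configuration, which proves the claim.

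By (16), $Z(t_i)=h\mu_i$, and so $z=\mu_i-\mu_{i-1}$ on the $i$th segment. Since $y_j\le2m$, we have $S_j^-\le4h$, and all the listed controls other than $z$ are at most $8h$ in absolute value. The forced values therefore satisfy all conditions and bounds, and there is exactly one $\Pi_m$-solution. Apply Lemma 4.1. The lower bound in (12) follows from $\|z\|_{L^1}=\nu_m$.

For the upper bound, consider the following property of a control: it is bounded uniformly in $m$, and it lies within $O(\nu_m+1/m)$ of its continuous counterpart in $L^1$. The listed controls have this property. The remaining controls come from (9), from Lemma 5.1(i), and from Lemma 5.1(ii) with $\theta=h^2$. They are thus obtained from the listed ones by finitely many affine combinations and operations $w\mapsto\tau w$, $w\mapsto hw$ and $w\mapsto\bar W$. Each of these preserves the property. □

**Corollary 5.5** *Consider the standard instances for which $(SCCP)$ and all $(CP_1(\Pi_m))$ have unique optimal solutions.*

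(i) *No algorithm, given such an instance, halts exactly when $u^m\to u^*$ in $L^1$. No algorithm halts exactly when this convergence fails.*

(ii) *For one such instance, $u^m\to u^*$ in $L^1$, but there is no computable function $m_0$ such that $\|u^m-u^*\|_{L^1}\le1/n$ for all $n$ and all $m\ge m_0(n)$.*

**Proof.** (i) Modify a given machine so that its mark stays fixed until it halts, and changes at every step afterwards. By (12), the controls converge exactly when the machine never halts. If instead the mark changes at every step until the machine halts, and then stays fixed, convergence fails exactly when the machine never halts. Either algorithm would therefore recognize the machines that never halt.

(ii) Take a machine that lists, without repetition, a recursively enumerable but undecidable set of positive integers. When it produces a number $k$, at step $N$ say, let it pause for $N$ rounds. Each round moves $k$ into a spare counter and back, takes between $k$ and $5k$ steps, and ends with one change of the mark. The mark changes at no other time.

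The rounds can be counted with two more counters. One of them is increased at every step, so it holds $N$ when the pause begins. The other then takes over this role, and also receives one unit from the first in each round. The pause ends when the first counter is empty, at which point the second holds the elapsed time.

The listed numbers tend to infinity, and hence so do the gaps between changes of the mark. Thus $\nu_m\to0$, and the controls converge. On the other hand, the pause for $k$ ends at a step $m$ with $N\le m\le6kN$, at which $\nu_m\ge1/(6k)$. If $m_0$ existed, a number $k$ could therefore be listed only before step $m_0(7k)$. This would make the set decidable. □

Part (ii) contrasts with [16, §4], where the number of segments needed for a given accuracy in the value is computed from the data by an explicit formula.

## 6 Concluding Remarks

Under the hypotheses of [16] and with a bounded control set, the convergence of values extends to least-norm controls in the linear case. It does not extend to the controls when three-dimensional second-order cones are allowed. The cause is that the discretization evaluates state costs at the nodes and control costs at the midpoints. Curved cones can turn this offset into constraints that have no counterpart in continuous time.

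Several questions remain open. Our instances are specially structured, and we do not know whether convergence holds for generic data. Strict complementarity is claimed only for the instance of §4.2, and not for those of §5. We do not know whether condition (10) can be removed from Theorem 5.2. Finally, it would be useful to decide whether Theorem 3.1 extends to the sign-constrained linear-quadratic problems of [16, §5.2], which lie between the two cases treated here.
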